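# Sharp Sampling Exponents for Chance Constraints in Infinite Dimensions with an Application to Elliptic Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract** Chance constrained problems are often solved with an empirical distribution in place of the true one. Farshbaf-Shaker, Henrion and Hömberg proved qualitative stability for a Robin boundary control problem with a joint state chance constraint and $s$ random source coefficients having a log-concave density. We determine how far this result can be quantified, for Lipschitz objectives and controls bounded in $H^{1/2}$. Under their Slater condition and for $s\ge4$, the worst-case error after $n$ samples is $n^{-2/(s+1)}$, up to logarithms. If the Slater condition holds with a uniform margin, the error is $O(n^{-1/2})$ in two and $O(n^{-3/7})$ in three space dimensions, uniformly in $s$ and in the source modes. No procedure improves on the uniform bound $n^{-3/7}$. For each $s\ge4$ we also construct a fixed three-dimensional problem with Gaussian noise, linear objective and uniform margin whose empirical optimal values converge no faster than $n^{-\gamma_s}$, up to logarithms. Here $\gamma_4=8/17$ and $\gamma_s\downarrow3/7$.

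**Keywords** Chance constraints · Empirical approximation · Minimax lower bounds · PDE constrained optimization

**Mathematics Subject Classifications** 90C15 · 49J20 · 62C20

## 1 Introduction

In applications of optimization under uncertainty, the distribution $\mu$ of the random parameter is typically known only through $n$ observations. One then works with the empirical measure $\mu_n$ and has to ask how large the resulting error is. For finite-dimensional chance constraints, quantitative answers are given in [8, 11, 13, 14]. With finitely many linear random inequalities, the relevant sets form a Vapnik–Chervonenkis class, which leads to the Monte Carlo rate $n^{-1/2}$.

Less is known in PDE constrained optimization. Sampling methods for evaluating probability functions are studied in [9, 15], and consistency under almost sure constraints is proved in [6]. Our starting point is the paper [5], which treats the joint state chance constraint
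$$\mathbb P\big(y(x,\xi)\le\bar y(x)\quad\forall x\in C\big)\ge p$$
for the boundary control problem
$$-\nabla\cdot(\kappa\nabla y)=\sum_{j=1}^s\beta_j\xi_j\ \text{ in }D\subset\mathbb R^d,\qquad \kappa\,\partial_{\mathbf n}y+\alpha y=u\ \text{ on }\partial D.\tag{1}$$
Here $d\in\{2,3\}$, $\beta_j\in L^2(D)$, the vector $\xi$ has a log-concave density, and $u$ ranges over a bounded closed convex subset of $H^{1/2}(\partial D)$. Under a Slater condition and for weakly sequentially continuous objectives, [5, Theorem 5] shows that the optimal value is continuous with respect to a discrepancy distance. No rate is given.

The aim of this paper is to find the best exponents $\gamma$ for which an error bound of order $n^{-\gamma}$ can be added to that theorem. For Lipschitz objectives, and ignoring logarithms, we obtain the following.

- Under the Slater condition of [5], the exponent $1/2$ holds for $s\le3$. For $s\ge4$ the best exponent is $2/(s+1)$, even for $d=2$ and smooth $\beta_j$.
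- If the Slater condition holds with a uniform margin, as it does for compact $C$, then the exponents $1/2$ for $d=2$ and $3/7$ for $d=3$ hold for all $s$.
- With a margin and $d=3$, no exponent above $3/7$ holds for all $s$, and $1/2$ already fails for $s=4$.

We prove lower bounds both for empirical optimal values under a fixed Gaussian distribution and for arbitrary procedures that select a control from the sample.

The upper bound $n^{-2/(s+1)}$ is essentially known. It is the discrepancy of convex sets under log-concave distributions, found by Kur, Dagan and Rakhlin [10, Corollary 1], combined with a Slater argument as in [5, 14]. The upper bound with a margin cannot be obtained in this way (Remark 1). Our lower bounds use two classical devices: cells containing about one sample point [4], and Assouad's method [1] for convex bodies with caps removed (see, e.g., [10]). The main task is to produce enough cells from equation (1), whose states have $H^2$ regularity, with a fixed number of random variables.

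The paper is organized as follows. Sections 2 and 3 provide upper and lower bounds in an abstract framework. Section 4 applies them to (1). Three auxiliary lemmas are proved in the Appendix.

## 2 Upper Bounds for Empirical Approximations

Let $U_0$ be a bounded convex subset of a Banach space $U$, let $f:U_0\to\mathbb R$ be Lipschitz with modulus $L_f$, and let $p\in(0,1)$. Given an index set $C$, functions $a:C\to\mathbb R^s$, $b:C\to\mathbb R$ and a linear map $S:U\to\ell^\infty(C)$, put
$$K(v):=\{z\in\mathbb R^s\mid a(x)\cdot z+v(x)\le b(x)\ \ \forall x\in C\},$$
$$\Phi(\nu):=\{u\in U_0\mid\nu(K(Su))\ge p\},\qquad\phi(\nu):=\inf\{f(u)\mid u\in\Phi(\nu)\}.$$
As in [5], the objective is kept fixed when the measure $\nu$ varies. The nominal distribution $\mu$ has a log-concave density, and $\mu_n$ is the empirical measure of $n$ independent samples. The sets $K(v)$ are closed and convex, and
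$$K(\lambda v+(1-\lambda)w)\supseteq\lambda K(v)+(1-\lambda)K(w)\qquad(\lambda\in[0,1]).$$
Hence $v\mapsto\mu(K(v))$ is log-concave by Prékopa's theorem [12, Theorem 4.2.1].

We distinguish two conditions on a point $\hat u\in U_0$ and a level $\hat p>p$:

**(S)** $\mu(\{z\mid a(x)\cdot z+S\hat u(x)<b(x)\ \forall x\in C\})\ge\hat p$.

**(M)** $\mu(K(S\hat u+\eta))\ge\hat p$ for some margin $\eta>0$.

Condition (S) is assumption (32) of [5], and (M) implies (S). For compact $C$ and continuous data, the set in (S) is the increasing union of the sets $K(S\hat u+1/j)$. In that case (S) implies (M) with a slightly smaller $\hat p$.

For $t\ge1$, define
$$r_\rho(t):=\begin{cases}t^{-1/2}&0<\rho<1,\\ t^{-1/2}(1+\log t)&\rho=1,\\ t^{-1/(1+\rho)}&\rho>1.\end{cases}$$

**Theorem 1** *Assume one of the following.*

1. *(S) holds and $\rho=\max\{s-1,1\}/2$.*
2. *(M) holds, and there are $A,\rho>0$ such that, for every $k\ge0$, the set $S(U_0)$ has a $2^{-k}$-net in $\ell^\infty(C)$ with at most $\exp(A2^{k\rho})$ elements.*

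*Then there is a constant $c$ with the following property. If $1\le\zeta\le n$ and $\lambda:=c\,r_\rho(n/\zeta)\le1$, then, outside an event of probability at most $2e^{-\zeta}$,*
$$(1-\lambda)\Phi(\mu_n)+\lambda\hat u\subseteq\Phi(\mu),\qquad|\phi(\mu_n)-\phi(\mu)|\le(1+L_f\operatorname{diam}U_0)\lambda.\tag{2}$$
*In case 2, $c$ depends only on $A,\rho,p,\hat p,\eta$.*

*Proof* Put $r:=r_\rho(n/\zeta)$ and let $\vartheta_k,k^*$ be as in Lemma 4 in the Appendix. We first show that, outside an event of probability at most $e^{-\zeta}$,
$$\mu(K(Su-c_2r))\ge p-c_1r\qquad\forall u\in\Phi(\mu_n),\tag{3}$$
where $c_2=0$ in case 1. By choosing $c$ large, we may assume $c_1r\le p/2$.

In case 1, Lemma 6 provides sets $B_k\supseteq K(Su)$ with $\mu(B_k\setminus K(Su))\le2^{-k}$. The sets $A_k:=B_0\cap\dots\cap B_k$ range over fixed families of log-cardinality $O(2^{k\rho})$, and $\mu(A_{k-1}\setminus A_k)\le2^{1-k}$. Lemma 4 gives
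$$p\le\mu_n(A_{k^*})\le\mu(K(Su))+c_1r.$$

In case 2, let $v:=Su$. Choose $v_k$ in the $k$-th net with $\|v-v_k\|_\infty\le2^{-k}$, and put $w_k:=v_k-3\cdot2^{-k}$. Then
$$v-2^{2-k}\le w_k\le v-2^{1-k}.$$
So the sets $A_k:=K(w_k)$ decrease and contain $K(v)$. Moreover, $\mu(A_k)\le G(2^{2-k})$ for the nondecreasing log-concave function $G(t):=\mu(K(v-t))$. Put $\omega_k:=\vartheta_{k+1}-\vartheta_k$ for $k<k^*$ and $\omega_{k^*}:=1-\vartheta_{k^*}$. Summation by parts in (12) yields
$$p\le\mu_n(A_{k^*})\le\vartheta_0+\sum_{k=0}^{k^*}\omega_kG(2^{2-k})+O(r).$$
We have $\sum\omega_k\le1$ and $0\le\omega_k\le2^{(1+\rho)/2}\vartheta_k$. By (11), both $\vartheta_0$ and $\sum\omega_k2^{2-k}$ are $O(r)$. Now (3) follows from Lemma 5.

Write $u_\lambda:=(1-\lambda)u+\lambda\hat u$, and put $\eta:=0$ in case 1. For $c$ large we have $\lambda\eta\ge c_2r$, whence
$$Su_\lambda\le(1-\lambda)(Su-c_2r)+\lambda(S\hat u+\eta).$$
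By log-concavity and (3),
$$\log\mu(K(Su_\lambda))\ge\log p-2c_1r/p+\lambda\log(\hat p/p)\ge\log p$$
for $c$ large. This proves the inclusion in (2), and with it the asserted upper bound on $\phi(\mu)-\phi(\mu_n)$.

Conversely, fix $u\in\Phi(\mu)$ with $f(u)\le\phi(\mu)+\lambda$. For $c$ large,
$$\mu(K(Su_\lambda))\ge p+\lambda p\log(\hat p/p)\ge p+(\zeta/n)^{1/2}.$$
By Hoeffding's inequality, $u_\lambda\in\Phi(\mu_n)$ with probability at least $1-e^{-2\zeta}$. This gives the remaining inequality. □

We measure the quality of a decision $u\in U_0$ by
$$\operatorname{err}_\mu(u):=(f(u)-\phi(\mu))_++(p-\mu(K(Su)))_+.$$
On the event in Theorem 1, every $\lambda$-optimal point $u$ of the empirical problem satisfies $\operatorname{err}_\mu(u_\lambda)=O(\lambda)$. A *procedure* is any measurable, possibly randomized, rule that selects an element of $U_0$ from the $n$ samples. It may use all problem data except $\mu$.

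## 3 Lower Bounds for Chance Constrained Optimization Problems

Put $m:=s-1\ge1$ and $Q:=[0,1]^m$, and write $z=(z',z_s)$. The Lebesgue measure of a set is denoted by $|\cdot|$.

A *cell system* is a finite or countable family $(\ell_i,Q_i,\delta_i)_{i\in I}$ of affine functions $\ell_i:\mathbb R^m\to\mathbb R$, Borel sets $Q_i\subseteq Q$ and numbers $\delta_i\in(0,1]$ such that $|\ell_i|\le1$ on $Q$ and
$$\ell_i\ge\ell_j+\max\{\delta_i,\delta_j\}\quad\text{on }Q_i\qquad(i\ne j).\tag{4}$$
If $I$ is infinite, we also require that $\delta_i$ and the coefficients of $\ell_i$ tend to zero. By (4), the cells $Q_i$ are disjoint. A *block of type* $(N,q,\delta)$ is a set of $N$ indices with $|Q_i|=q>0$ and $\delta_i=\delta$.

Let $X$ be the space of real families $\theta=(\theta_i)_{i\in I\cup\{0\}}$, convergent if $I$ is infinite, with the supremum norm. We write $\mathbf 1$ for the constant family and $\mathbf 1_i$ for the unit vectors. For $\tau\in\mathbb R$, define
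$$K_\tau(\theta):=\{z\mid\ell_i(z')+z_s+\theta_i\le\tau\ \ \forall i\in I,\quad-z_s+\theta_0\le\tau\}.$$
With $L_\theta:=\sup_{i\in I}(\ell_i+\theta_i)$, this set is given by $\theta_0-\tau\le z_s\le\tau-L_\theta(z')$. The set
$$\Theta_0:=\{\theta\mid|\theta_0|\le1,\ \exists t\in[-1,1]:\ |\theta_i-t|\le\delta_i\ \ \forall i\in I\}$$
is convex and compact in $X$. Given a bounded convex set $\Theta\supseteq\Theta_0$ and $F\in X^*$, we consider the *model problem*
$$\min\{F(\theta)\mid\theta\in\Theta,\ \nu(K_\tau(\theta))\ge p\}.\tag{5}$$
It is an instance of Section 2 in which $S$ is the identity.

**Proposition 1** *Let $I$ be infinite and let $\mu$ be standard Gaussian. There are $\tau$, $F$ and $c>0$ such that (5) satisfies (M) with $\hat u=-\mathbf 1$, $\eta=1/2$, and the following holds. If blocks of types $(N,q,\delta)$, depending on $n$, satisfy*
$$N\ge12n\delta,\qquad\delta\to0,\qquad\sqrt n\,Nq\delta\to\infty,$$
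*then $\phi(\mu_n)\le\phi(\mu)-cNq\delta$ with probability tending to one.*

*Proof* By continuity, we can choose $\tau$ such that $h(\theta):=\mu(K_\tau(\theta))$ satisfies $h(0)=p$. Since $\ell_i\to0$ pointwise, we have $L_0\ge0$ and hence $\tau>0$. Integration in $z_s$ shows that $h$ is Lipschitz with modulus one and that $h(-\mathbf 1/2)>p$, which is (M).

The concave function $\log h$ is finite and continuous near $0$. So there is $\pi\in X^*$ with
$$\log h(\theta)\le\log p-\pi(\theta)\qquad\forall\theta\in X.\tag{6}$$
Since $h$ is nonincreasing and $h(-\mathbf 1)>p$, the functional $\pi$ is positive and $\pi(\mathbf 1)>0$. Put $F:=-\pi/\pi(\mathbf 1)$. By (6), $\phi(\mu)=0$.

The numbers $-F(\mathbf 1_i)$ are nonnegative and sum to at most one. Hence the block contains a set $I'$ of at least $N/2$ indices with $-F(\mathbf 1_i)\le2/N$. Let $c_1$ be the minimum of the Gaussian density on $Q\times[\tau-2,\tau+2]$. Put $t:=c_1Nq\delta/16$ and
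$$E_i:=\{z\mid z'\in Q_i,\ 0<\ell_i(z')+z_s+t-\tau\le\delta\}\qquad(i\in I').$$
These sets are disjoint from each other and from $K_\tau(t\mathbf 1)$. They satisfy $c_1q\delta\le\mu(E_i)\le\delta/N\le1/n$. Thus $E_i$ contains a sample point with probability at least $nc_1q\delta/2$, and the number $W$ of occupied sets has $\mathbb EW\ge4nt$.

Changing one sample changes $W$ by at most one, so $\operatorname{Var}W\le n$ by the Efron–Stein inequality. Since $\sqrt n\,t\to\infty$ and $h(t\mathbf 1)\ge p-t$, Chebyshev's inequality shows that, with probability tending to one,
$$W\ge3nt,\qquad\mu_n(K_\tau(t\mathbf 1))\ge p-2t.$$
On this event, and for large $n$, choose a set $J\subseteq I'$ of $\lceil2nt\rceil\le3nt$ occupied indices. Put
$$\theta:=t\mathbf 1-\delta\sum_{i\in J}\mathbf 1_i\in\Theta_0.$$
For $i\in J$, the points of $E_i$ satisfy all inequalities of $K_\tau(\theta)$ indexed by $I$, by (4). For large $n$ they also satisfy the inequality with index $0$. Indeed, $\tau>0$, $t\to0$, and $\ell_i\to0$ uniformly on $Q$ along the blocks, because $\delta\to0$. Hence $\mu_n(K_\tau(\theta))\ge p$, while
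$$F(\theta)\le-t+6nt\delta/N\le-t/2.\qquad\square$$

The next result applies to all procedures.

**Proposition 2** *Let $\Theta$ lie in the ball of radius $B\ge1$ about $0$, and let*
$$F(\theta):=-\theta_0-\tfrac12\sum_{i\in I}|Q_i|\theta_i,\qquad\tau:=B+1+(1-p)^{-1}.$$
*There are $c>0$, $\hat p>p$ and a box, depending only on $p,B,s$, and a family $\mathcal M$ of uniform distributions on convex bodies in this box, with the following properties. Every $\mu\in\mathcal M$ satisfies (M) with $\hat u=-\mathbf 1$, $\eta=1/2$ and $\hat p$. If there is a block of type $(N,q,\delta)$ with $N\ge12n\delta$, then for every procedure there is $\mu\in\mathcal M$ under which $\operatorname{err}_\mu\ge cNq\delta$ with probability at least $1/4$.*

*Proof* Given a block $J$ and $\sigma\in\{0,1\}^J$, put $\theta^\sigma:=\delta\sum_{i\in J}\sigma_i\mathbf 1_i$ and $L^\sigma:=L_{\theta^\sigma}$. Then $-1\le L^\sigma\le2$ on $Q$. Let $V_\sigma:=p^{-1}(2\tau-\int_QL^\sigma)$, and let $\mu^\sigma$ be uniform on the convex body
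$$Z_\sigma:=\{z\mid z'\in Q,\ -\tau-(1-p)V_\sigma\le z_s\le\tau-L^\sigma(z')\}.$$
The family $\mathcal M$ consists of these measures, for all blocks. We have
$$|Z_\sigma|=V_\sigma\le V:=(2\tau+1)/p,\qquad pV_\sigma\ge1,\qquad(1-p)V_\sigma\ge1.$$
It follows that $\mu^\sigma(K_\tau(-\mathbf 1/2))\ge p+1/(2V)=:\hat p$. Also $\mu^\sigma(K_\tau(\theta^\sigma))=p$, so $\phi(\mu^\sigma)\le F(\theta^\sigma)$.

Let $\theta\in\Theta$. Over $z'\in Q$, the section of $Z_\sigma\cap K_\tau(\theta)$ has length at most $2\tau-\theta_0-\max\{L_\theta,L^\sigma\}$, which is positive by the choice of $\tau$. By (4), $L^\sigma=\ell_i+\theta_i^\sigma$ on $Q_i$. Therefore
$$V_\sigma\big(p-\mu^\sigma(K_\tau(\theta))\big)\ge\theta_0+\int_Q(L_\theta-L^\sigma)_+\ge\theta_0+\sum_{i\in I}|Q_i|(\theta_i-\theta_i^\sigma)_+.$$
Adding $F(\theta)-F(\theta^\sigma)$ and using $t_+-t/2=|t|/2$, we obtain
$$V\operatorname{err}_{\mu^\sigma}(\theta)\ge\frac q2W_\sigma,\qquad W_\sigma:=\sum_{i\in J}\min\{|\theta_i-\delta\sigma_i|,\delta\}.\tag{7}$$

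If $\sigma_i=1$, let $\sigma^i$ arise from $\sigma$ by setting this entry to zero. Then $Z_\sigma\subseteq Z_{\sigma^i}$, and the total variation distance of the two measures is
$$1-V_\sigma/V_{\sigma^i}\le\int_Q(L^\sigma-L^{\sigma^i})=:d_i(\sigma).$$
The integrand is at most $\delta$, and it is positive only where $i$ is the unique maximizing index in $L^\sigma$. Hence $\sum_{i:\sigma_i=1}d_i(\sigma)\le\delta$.

Now let $\theta$ be the output of a procedure. The $i$-th terms of $W_\sigma$ and $W_{\sigma^i}$ sum to at least $\delta$. Their expectations under the respective $n$-fold product measures therefore sum to at least $\delta(1-nd_i(\sigma))$. Averaging gives
$$2^{-N}\sum_\sigma\mathbb E_\sigma W_\sigma\ge\delta(N/2-n\delta)\ge\tfrac5{12}N\delta.$$
As $W_\sigma\le N\delta$, some $\sigma$ has $\mathbb P_\sigma(W_\sigma\ge N\delta/6)\ge1/4$. By (7), the assertion holds with $c=1/(12V)$. □

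We construct cell systems from anisotropic Voronoi diagrams.

**Lemma 1** *Let $n_1,\dots,n_m$ be positive integers, $N:=\prod n_j$, and let $\varepsilon>0$ satisfy $w_j:=\varepsilon n_j^2\le1$ for all $j$. Let $Y_1,\dots,Y_N\in[1/4,3/4]^m$ be such that any two of them differ by at least $1/(4n_j)$ in some coordinate $j$. Then, for every $0<\delta\le\varepsilon/(32m)$, the functions*
$$\ell_i(z'):=\frac1m\sum_{j=1}^mw_j(2Y_{ij}z_j-Y_{ij}^2)$$
*define a cell system consisting of one block of type $(N,(8\sqrt m)^{-m}/N,\delta)$.*

*Proof* Clearly $|\ell_i|\le1$ on $Q$. Put $\|z'\|^2:=\sum n_j^2z_j^2$. Let $Q_i$ be the box centred at $Y_i$ with side lengths $1/(8\sqrt m\,n_j)$. For $z'\in Q_i$ and $l\ne i$, we have $\|z'-Y_i\|\le1/16$ and $\|z'-Y_l\|\ge3/16$. Hence
$$\ell_i(z')-\ell_l(z')=\frac\varepsilon m\big(\|z'-Y_l\|^2-\|z'-Y_i\|^2\big)\ge\frac\varepsilon{32m}.\qquad\square$$

One admissible choice of the $Y_i$ is the *regular grid* $\prod_j\{1/4+l/(2n_j)\mid0\le l<n_j\}$. The next lemma combines all scales in one system. We write $\asymp$ for equality up to factors bounded above and below.

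**Lemma 2** *For $k\ge16$, let $(\tilde\ell_i,\tilde Q_i)_{i\in I_k}$ be given by Lemma 1 with $\varepsilon=2^{-k}$ and $N=N_k\asymp2^{k\rho}$, where $\rho>1$. Put $t_k:=k^{-3}$ and, for $i\in I_k$,*
$$\ell_i(z'):=2t_kz_1-t_k^2+k^{-14}\tilde\ell_i\big(k^5(z'-t_ke_1)\big),$$
$$Q_i:=t_ke_1+k^{-5}\tilde Q_i,\qquad\delta_i:=k^{-14}2^{-k}/(32m).$$
*This is a cell system on the disjoint union of the $I_k$. For large $n$ it has blocks that satisfy the conditions of Propositions 1 and 2 and*
$$Nq\delta\ge c\,n^{-1/(1+\rho)}(\log n)^{-5s-9}.$$

*Proof* The last term of $\ell_i$ is bounded by $3k^{-9}$ on $Q$. So $|\ell_i|\le1$ on $Q$, and the coefficients tend to zero. Within $I_k$, (4) follows from Lemma 1.

Let $i\in I_k$ and $j\in I_{k'}$ with $k\ne k'$, and put $l:=\min\{k,k'\}$. Then $|t_k-t_{k'}|\ge l^{-4}$, and $|z_1-t_k|\le l^{-5}$ on $Q_i$. Hence, on $Q_i$,
$$\ell_i-\ell_j\ge(z_1-t_{k'})^2-(z_1-t_k)^2-6l^{-9}\ge l^{-8}-8l^{-9}\ge l^{-8}/2,$$
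which gives (4).

Given $n$, use the block $I_k$ with the least $k$ such that $2^kN_k\ge12n$. Then $N\ge12n\delta$, $2^k\asymp n^{1/(1+\rho)}$ and $Nq\delta\asymp k^{-5m-14}2^{-k}$. Since $\rho>1$, we also have $\sqrt n\,Nq\delta\to\infty$. □

## 4 Application to PDE Constrained Optimization

### 4.1 The Control Problem and Its Convergence Rates

We adopt the assumptions of [5]. The bounded domain $D$ is of class $C^{1,1}$, the coefficient $\kappa\ge\kappa_0>0$ is Lipschitz, $\alpha>0$, and $\bar y$ is continuous on $\bar D$. The set $U_{ad}\subseteq U:=H^{1/2}(\partial D)$ is bounded, closed and convex.

By elliptic regularity ([7], [5, Proposition 5]), the solution of (1) is $y=a\cdot\xi+Su$. Here $a_j\in H^2(D)$ is the state for source $\beta_j$ and zero control, and $S:U\to H^2(D)$ is the bounded solution operator for zero source. States are continuous on $\bar D$, so we may allow any $C\subseteq\bar D$. This is the setting of Section 2 with $b=\bar y$ and $U_0=U_{ad}$.

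**Theorem 2** *Let $f$ be Lipschitz on $U_{ad}$ and let $\mu$ have a log-concave density.*

1. *Under (S), the conclusion of Theorem 1 holds with the rate $n^{-1/2}$ for $s\le2$, $n^{-1/2}\log n$ for $s=3$, and $n^{-2/(s+1)}$ for $s\ge4$.*
2. *Under (M), it holds with $\lambda=c(\zeta/n)^{1/2}$ for $d=2$ and $\lambda=c(\zeta/n)^{3/7}$ for $d=3$. The constant $c$ depends only on $D,\kappa,\alpha,p,\hat p,\eta$ and a norm bound for $U_{ad}$.*

*Proof* The first assertion is case 1 of Theorem 1. For the second, the traces of $S(U_{ad})$ are bounded in $H^{3/2}(\partial D)$. By the Birman–Solomyak theorem [2], a ball of $H^t$ on an $l$-dimensional cube, $t>l/2$, has uniform $\varepsilon$-nets of log-cardinality $O(\varepsilon^{-l/t})$. Using finitely many charts, we obtain nets for the traces with exponent $\rho=2(d-1)/3$. After doubling $\varepsilon$, their elements may be taken among the traces themselves. By the maximum principle, $\max_{\bar D}|Su-Su'|=\max_{\partial D}|Su-Su'|$. So case 2 of Theorem 1 applies with $\rho=2/3$ or $\rho=4/3$. □

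For the lower bounds, let $D$ be the unit ball and $\kappa=\alpha=1$. Every $\varphi\in H^{3/2}(\partial D)$ occurs as a trace in two ways.

**(T1)** By the trace theorem [7], there is $a\in H^2(D)$ with $a=\varphi$ and $\partial_{\mathbf n}a=-\varphi$ on $\partial D$. It is the state for the source $-\Delta a\in L^2(D)$ and zero control. For smooth $\varphi$, it can be chosen smooth.

**(T2)** The harmonic extension $v$ of $\varphi$ equals $Su$ for $u:=\partial_{\mathbf n}v+v$, and $\|u\|_U\le c\|\varphi\|_{H^{3/2}}$.

Put $e_n(\gamma):=n^{-\gamma}(\log n)^{-5s-9}$. We consider two properties of a control problem whose data do not depend on $n$.

**(L1)** For standard Gaussian $\mu$ and some $c>0$, we have $\phi(\mu_n)\le\phi(\mu)-c\,e_n(\gamma)$ with probability tending to one.

**(L2)** There are $c>0$ and a family $\mathcal M$ of uniform distributions on convex bodies in a fixed box such that, for all large $n$ and every procedure, some $\mu\in\mathcal M$ gives $\operatorname{err}_\mu\ge c\,e_n(\gamma)$ with probability at least $1/4$.

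In connection with (L2), conditions (S) and (M) are understood with the same $\hat u,\hat p,\eta$ for all $\mu\in\mathcal M$.

### 4.2 The Slater Condition without Margin

**Theorem 3** *Let $d\in\{2,3\}$, $s\ge4$, $p\in(0,1)$ and $\gamma=2/(s+1)$. There is a control problem with property (L1), and one with property (L2). In both, (S) holds, the $\beta_j$ are smooth on $\bar D$, $C\subseteq\partial D$, $U_{ad}$ is compact and convex, and $f$ is continuous and linear.*

*Proof* Apply Lemma 2 to regular grids with $n_j=\lfloor2^{k/2}\rfloor$. Then $\rho=m/2>1$ and $1/(1+\rho)=\gamma$. Let $\Theta=\Theta_0$, and take $\tau,F$ from Proposition 1 or 2, respectively. Write the inequalities defining $K_\tau(\theta)$ as $a^i\cdot z+\theta_i\le b^i$ for $i\in I\cup\{0\}$. The $a^i$ and $b^i$ are bounded.

Choose smooth functions $\psi_i$ $(i\in I\cup\{0\})$ and $\psi_*$ on $\partial D$ with disjoint supports, and points with $\psi_i(x_i)=\psi_*(x_*)=1$. Choose $\lambda_i>0$ so small that $\sum\lambda_i\|\psi_i\|_{C^l}<\infty$ for every $l$. By (T1), there are smooth modes for which $a$ has trace $\sum\lambda_ia^i\psi_i$. Let $\bar y$ be continuous with trace $\sum\lambda_ib^i\psi_i$. By (T2), there is a bounded injective linear map $\theta\mapsto u(\theta)$ from $X$ to $U$ with
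$$Su(\theta)|_{\partial D}=\sum_i\lambda_i\theta_i\psi_i+F(\theta)\psi_*.$$

Put $U_{ad}:=u(\Theta_0)$, $C:=\{x_i\mid i\in I\cup\{0\}\}$ and $f(u):=Su(x_*)$. The state constraint at $x_i$ is $\lambda_i$ times the $i$-th inequality of the model problem, and $f(u(\theta))=F(\theta)$. So the control problem is equivalent to (5) for every $\nu$. For $\hat u=u(-\mathbf 1)$, all state constraints are strict on $K_\tau(-\mathbf 1/2)$, which gives (S). Propositions 1 and 2 complete the proof. □

*Remark 1* In the Gaussian example, (6) and (L1) show that
$$\sup_{u\in U_{ad}}|\mu_n(K(Su))-\mu(K(Su))|\ge c\,e_n\big(2/(s+1)\big)$$
with probability tending to one. This remains true when $U_{ad}$ is enlarged to a ball containing $\hat u-1$. The enlarged problem satisfies (M), so its optimal values converge at the faster rates in part 2 of Theorem 2. Those rates therefore cannot follow from a Lipschitz estimate in the discrepancy distance of [5].

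### 4.3 The Slater Condition with Margin

Let $d=3$. For $s\ge4$, define
$$\rho_s:=\tfrac23\big(2-4^{-\lfloor s/2\rfloor}-4^{-\lfloor(s-1)/2\rfloor}\big),\qquad\gamma_s:=\frac1{1+\rho_s}.\tag{8}$$
Thus $\gamma_4=8/17$, $\gamma_5=4/9$, $\gamma_6=32/73$, and $\gamma_s=3/7+O(2^{-s})$.

**Theorem 4** *Let $d=3$ and $p\in(0,1)$. In both statements below, $C\subseteq\partial D$ is compact, $U_{ad}$ is a closed ball, $f$ is continuous and linear, and (M) holds with $\hat u=-1$ and $\eta=1/2$.*

1. *Let $s=4$. For every $n$ there are a control problem with smooth modes and a family of log-concave densities such that every procedure has $\operatorname{err}_\mu\ge cn^{-3/7}$ with probability at least $1/4$ for some member $\mu$. The modes depend on $n$. The constant $c>0$, the level $\hat p$, the ball $U_{ad}$ and a bound for $\|f\|$ do not.*
2. *Let $s\ge4$ and $\gamma=\gamma_s$. There is a control problem with fixed modes $\beta_j\in L^2(D)$ that has property (L1), and one that has property (L2).*

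We first reduce the construction to an interpolation problem in the plane.

**Lemma 3** *Let a cell system be given, together with distinct points $x_i\in(0,1)^2$, $i\in I$, which converge to the origin if $I$ is infinite. Assume that there are functions in $H^{3/2}(\mathbb R^2)$, supported in $[0,1]^2$, as follows:*

1. *an $\mathbb R^m$-valued function $\Gamma$ with $\Gamma(x_i)=\nabla\ell_i$ for all $i$;*
2. *for every $\sigma\in[-1,1]^I$, a function $v_\sigma$ of norm at most $R$ with $v_\sigma(x_i)=\sigma_i\delta_i$ for all $i$.*

*Then there are a ball $U_{ad}$ and a bounded convex set $\Theta\supseteq\Theta_0$, with bounds depending only on $R$, such that for all $\tau$ and $F$, problem (5) is equivalent to a control problem on $U_{ad}$ with compact $C\subseteq\partial D$ and linear objective of norm at most $c\|F\|$. The control $-1$ corresponds to $-\mathbf 1$. If $\Gamma$ is smooth, so are the modes.*

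*Proof* Identify a neighbourhood of $[0,1]^2$ with part of $\partial D$ by a smooth chart. Choose a smooth $\psi_0$ supported outside this part, and a point $x_0$ with $\psi_0(x_0)=1$. By (T1), take modes for which $a$ has trace $(\Gamma,1-2\psi_0)$. Let $C$ be the closure of $\{x_i\mid i\in I\cup\{0\}\}$. The values $\bar y(x_i):=\tau-\ell_i(0)$ and $\bar y(x_0):=\tau$ extend continuously to $C$, and then to $\bar D$.

Put $\theta(u):=(Su(x_i))_i\in X$ and $f(u):=F(\theta(u))$. Then $K(Su)=K_\tau(\theta(u))$, because the constraint at a limit point follows from the others. An element $\theta\in\Theta_0$, with $\theta_i=t+\sigma_i\delta_i$ for $i\in I$, is produced by the trace $t+(\theta_0-t)\psi_0+v_\sigma$. By (T2), $\Theta:=\theta(U_{ad})$ contains $\Theta_0$ for a ball whose radius depends only on $R$. □

*Proof of Theorem 4* Let $0<h\le1$ and let $\varphi$ be smooth and supported in the unit square. The inequality $\|\varphi\|_{H^{3/2}}\le\|\varphi\|_{L^2}^{1/4}\|\varphi\|_{H^2}^{3/4}$ shows that
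$$\|\varphi\|_\infty\le Mh^{3/2},\quad\|\varphi\|_{C^2}\le Mh^{-1/2}\quad\Longrightarrow\quad\|\varphi\|_{H^{3/2}}\le cM.\tag{9}$$
In particular, values bounded by $Mh^{3/2}$ at $h$-separated points of $[1/4,3/4]^2$ can be interpolated with norm at most $cM$. To see this, use disjoint bumps of radius $h/8$.

*Part 1.* Let $l$ be the least positive integer for which $N:=l^3$ satisfies $N^{7/4}\ge n$. Apply Lemma 1 to the regular grid with
$$m=3,\qquad n_j=l,\qquad\varepsilon=l^{-2},\qquad\delta=N^{-3/4}/96\le\varepsilon/96.$$
Then $N\ge12n\delta$ and $Nq\delta\asymp n^{-3/7}$. Choose $N$ points in $[1/4,3/4]^2$ with separation $h=N^{-1/2}/4$, and any smooth interpolant $\Gamma$ supported in the unit square. Since $\delta\le h^{3/2}$, the functions $v_\sigma$ exist with $R$ independent of $n$. Lemma 3 and Proposition 2 give the assertion.

*Part 2.* Now $\Gamma$ must also be bounded in $H^{3/2}$, uniformly over the scales. We let each component of $\Gamma$ read one digit of a spatial coordinate in a mixed radix expansion. The radices are chosen so that (9) permits exactly the amplitude required by Lemma 1.

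Fix $\varepsilon=2^{-k}$. For $j\le m$, put
$$n_j:=\lfloor\varepsilon^{-2/4^j}\rfloor,\qquad w_j:=\varepsilon n_j^2\le1,\qquad h_1:=1,\qquad h_{j+1}:=\frac{h_j}{4n_j}.$$
With constants depending only on $m$,
$$h_j\asymp\varepsilon^{\frac23(1-4^{1-j})},\qquad w_j\asymp\varepsilon^{1-4^{1-j}}\asymp h_j^{3/2}.\tag{10}$$
For $J\le m$, define
$$E_J:=\Big\{\sum_{j=1}^Jd_jh_{j+1}\ \Big|\ d_j\in\{n_j,n_j+2,\dots,3n_j-2\}\Big\}.$$
This set has $\prod_{j\le J}n_j\asymp\varepsilon^{-\frac23(1-4^{-J})}$ elements, separated by at least $h_{J+1}\ge c\varepsilon^{2/3}$. For $t\in E_J$, the fractional part of $t/h_j$ lies in
$$\Big[\frac{d_j}{4n_j},\frac{d_j+1}{4n_j}\Big)\subseteq\Big[\frac14,\frac34\Big].$$
Different digits $d_j$ therefore give fractional parts at distance at least $1/(4n_j)$.

Let $T$ be a fixed smooth $1$-periodic function with $T(t)=t$ on $[1/4,3/4]$. Put $J_1:=\lfloor s/2\rfloor$ and $J_2:=\lfloor(s-1)/2\rfloor$, so that $J_1+J_2=m$. For $x=(x^1,x^2)$, let
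$$Y(x):=\Big(\big(T(x^1/h_j)\big)_{j\le J_1},\ \big(T(x^2/h_j)\big)_{j\le J_2}\Big)\in\mathbb R^m.$$
Enumerate $E_{J_1}\times E_{J_2}\subseteq[1/4,3/4]^2$ as $(\tilde x_i)_{i\in I_k}$. The points $Y(\tilde x_i)$ satisfy the assumptions of Lemma 1 for the integers $n_1,\dots,n_{J_1},n_1,\dots,n_{J_2}$. By (8), their number is $N_k\asymp2^{k\rho_s}$, and $\rho_s\ge9/8$.

Let $\chi\in C_c^\infty((0,1)^2)$ equal one on $[1/4,3/4]^2$. The slopes in Lemma 1 are $\nabla\tilde\ell_i=\tilde\Gamma_k(\tilde x_i)$, where $\tilde\Gamma_k$ has the components
$$\frac2m\,w_j\,\chi(x)\,T(x^l/h_j)\qquad(l=1,2,\ j\le J_l).$$
By (10), and (9) with $h=h_j$, we have $\|\tilde\Gamma_k\|_{H^{3/2}}\le c$ uniformly in $k$.

Now form the cell system of Lemma 2. Its slopes on $I_k$ are interpolated at the $\tilde x_i$ by $2k^{-3}\chi e_1+k^{-9}\tilde\Gamma_k$, which has norm $O(k^{-3})$. The $\tilde x_i$ are $c\varepsilon^{2/3}$-separated and $\delta_i\le k^{-14}\varepsilon$. So the values $\sigma_i\delta_i$ can be interpolated with norm $O(k^{-14})$.

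Move these points and functions, by a translation and a dilation, from the unit square to
$$\Big[\frac1{k+1},\frac1k\Big]\times\Big[0,\frac1{k(k+1)}\Big].$$
By the Fourier representation of the norm, this multiplies $H^{3/2}$ norms by at most $(k(k+1))^{1/2}\le2k$. The supports for different $k$ are disjoint. Hence the sums over $k\ge16$ converge in $H^{3/2}$ and provide $\Gamma$ and $v_\sigma$ as required in Lemma 3. Together with Lemma 2, Propositions 1 and 2 yield (L1) and (L2). □

*Remark 2* The lower bounds for arbitrary procedures also hold with the state constraint imposed on the whole open domain, $C=D$. Their distributions are supported in a box, and $H^2(D)\subset C^{0,1/2}(\bar D)$. So we can choose $\Lambda$ strictly larger than the supremum of the Hölder seminorms of all occurring states $y$. Put
$$\bar y_1(x):=\inf_{x'\in C}\big(\bar y(x')+\Lambda|x-x'|^{1/2}\big).$$
For every constant $\eta$, the inequality $y+\eta\le\bar y$ on $C$ implies $y+\eta<\bar y_1$ on $D$. Conversely, it follows from $y+\eta\le\bar y_1$ on $D$ by continuity. Thus the probabilities are unchanged, and (S) and (M) are preserved.

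*Remark 3* In [5] the cost functional is required to be nonnegative. On the bounded set $U_{ad}$, each of our linear objectives agrees, up to an additive constant, with $\max\{f+c,0\}$ for large $c$. This function is nonnegative, convex and weakly continuous.

## 5 Conclusions

For Lipschitz objectives, the stability theorem of [5] admits a quantitative form. Under its Slater condition alone, the best exponent for $s\ge4$ is $2/(s+1)$. A uniform margin prevents this deterioration with $s$. It restores the Monte Carlo rate in two space dimensions, whereas in three the best exponent valid for all $s$ is $3/7$.

For fixed $s\ge4$, $d=3$ and a margin, with constants allowed to depend on the modes, we have only located the best exponent in the interval $[3/7,\gamma_s]$. Its exact value remains open. Our lower bounds use linear objectives and specially constructed modes. They do not exclude faster rates for strongly convex objectives, or for fixed smooth modes under (M).

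## Appendix

The first lemma is a weighted, one-sided form of the usual chaining argument for classes of sets; compare [4] and [10, Lemma 1].

**Lemma 4** *Let $A,\rho>0$, and for $k\ge0$ let $\mathcal A_k$ be a family of at most $\exp(A2^{k\rho})$ Borel sets. For $1\le\zeta\le n$, put $r:=r_\rho(n/\zeta)$ and $\vartheta_k:=(\zeta/n)^{1/2}2^{k(1+\rho)/2}$. Let $k^*$ be the largest $k$ with $\vartheta_k\le1$. Then, with $c=c(A,\rho)$,*
$$2^{-k^*}+\sum_{k=0}^{k^*}\vartheta_k2^{-k}\le cr.\tag{11}$$
*Moreover, outside an event of probability at most $e^{-\zeta}$, all chains $\mathbb R^s=A_{-1}\supseteq A_0\supseteq\dots\supseteq A_{k^*}$ with $A_k\in\mathcal A_k$ satisfy*
$$\mu_n(A_{k^*})\le\mu(A_{k^*})+\sum_{k=0}^{k^*}\vartheta_k\,\mu(A_{k-1}\setminus A_k)+cr.\tag{12}$$

*Proof* We have $2^{k^*}\asymp(n/\zeta)^{1/(1+\rho)}$, so (11) follows by summing a geometric series. Put
$$y_k:=2A2^{k\rho}+\zeta+k+1\le c\,\zeta2^{k\rho}.$$
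For a fixed Borel set $E$, the lower Chernoff bound gives, with probability at least $1-e^{-y_k}$,
$$\mu(E)-\mu_n(E)\le\sqrt{2\mu(E)y_k/n}\le\vartheta_k\mu(E)+\frac{y_k}{2n\vartheta_k}\le\vartheta_k\mu(E)+c\,\vartheta_k2^{-k}.$$
At level $k$ there are at most $\exp(2A2^{k\rho})$ sets $E=A_{k-1}\setminus A_k$. So all these inequalities hold outside an event of probability at most $\sum_ke^{-\zeta-k-1}\le e^{-\zeta}$. Along a chain, these sets partition the complement of $A_{k^*}$. Summing over $k$ and using (11) gives (12). □

The next lemma replaces Jensen's inequality, which is not available for log-concave functions.

**Lemma 5** *Let $G:\mathbb R\to[0,1]$ be nondecreasing and log-concave. Let finitely many $\omega_k,t_k\ge0$ satisfy*
$$\sum\omega_k\le1,\qquad\sum\omega_kt_k\le T,\qquad\sum\omega_kG(t_k)\ge q,$$
*where $T,q>0$. Then $G(8T/q)\ge q$.*

*Proof* By adding weight at the point $0$, we may assume $\sum\omega_k=1$. Put $t:=8T/q$. The indices with $t_k>t/2$ have total weight at most $q/4\le1/4$. Hence $G(t/2)\ge3q/4$. Let $\Lambda:=\log(G(t)/G(t/2))\ge0$.

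For $t_k\ge t$, the bound $G\le1$ and the concavity of $\log G$ give
$$G(t_k)-G(t)\le\log G(t_k)-\log G(t)\le2\Lambda t_k/t.$$
For $t/2<t_k<t$, we have $G(t_k)\le G(t)$. For $t_k\le t/2$,
$$G(t_k)-G(t)\le-G(t/2)(e^\Lambda-1)\le-3q\Lambda/4.$$
Summing with the weights $\omega_k$ yields $q\le G(t)+q\Lambda/4-9q\Lambda/16\le G(t)$. □

The last lemma is a known consequence of Bronshtein's theorem; see also [10].

**Lemma 6** *Let $\mu$ have a log-concave density on $\mathbb R^s$, and let $\rho=\max\{s-1,1\}/2$. For $k\ge0$ there are families of Borel sets, of log-cardinality $O(2^{k\rho})$, such that every closed convex set $K$ lies in a member $B$ of the $k$-th family with $\mu(B\setminus K)\le2^{-k}$.*

*Proof* For $s=1$, use intervals whose endpoints are infinite or are quantiles of order $j2^{-k-1}$. Let $s\ge2$. By Bronshtein's theorem ([3], [4, Section 8.4]), for $\varepsilon>0$ there are at most $\exp(c\varepsilon^{-\rho})$ Borel subsets of the unit cube such that every convex subset of the cube lies in one of them, with excess volume at most $\varepsilon$. For $\varepsilon\ge1$, the cube itself suffices.

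Partition $\mathbb R^s$ into unit cubes. A log-concave density is bounded and decays exponentially. It is therefore bounded on the $j$-th cube by a number $\varrho_j>0$, where $\sum_j\varrho_j^t<\infty$ for all $t>0$. On that cube, use
$$\varepsilon_j:=2^{-k}\varrho_j^{-1/2}\Big/\sum_l\varrho_l^{1/2},$$
and take unions over $j$. The excess measure is at most $\sum\varrho_j\varepsilon_j=2^{-k}$. The log-cardinality is at most $c\sum\varepsilon_j^{-\rho}=O(2^{k\rho})$. □
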